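# Assortment variation and the identification of demand for new products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed multinomial logit model with an unrestricted distribution of preferences, choices from a finite catalog only partially identify the demand for a product that has never been offered. We show that varying which products are available removes almost all of this ambiguity. Take an isotropic catalog of $J$ unit vectors of characteristics in $\mathbb R^d$, and preferences of bounded norm. Then every counterfactual choice probability involving new products in the unit ball has an identified set of width at most $C\exp(-cJ/d)$. The constants depend neither on the dimension nor on the distribution of preferences. One randomized design, with choice sets of size $O(\log N)$, serves all counterfactuals. With $N$ users, it gives finite-sample confidence intervals of length $O(N^{-c/\log(2d)}+e^{-cJ/d})$, without any nondegeneracy condition. Lower bounds show that the exponent $1/\log d$ is optimal up to a constant factor, even among adaptive designs, and that the exponent $J/d$ is optimal up to logarithmic factors. For catalogs of size polynomial in $d$, choice sets of bounded size leave a width that is at best polynomially small in $J$.

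## 1 Introduction

Firms and public agencies turn to choice models when they must predict demand for something that does not yet exist. A transit authority forecasts the ridership of a planned line (McFadden, 1974), and a streaming platform forecasts the audience of a title before acquiring it. The standard tool is the mixed multinomial logit (MNL) model, in which products are vectors of characteristics and each user draws a preference vector from a population distribution (McFadden and Train, 2000). A parametric distribution makes the forecast unique, but the forecast may then reflect the parametric form more than the data.

Scheid, Wan, Aridor, Kallus and Bibaut (2026) leave the distribution unrestricted. The counterfactual then lies in an identified set, whose endpoints solve linear programs. For a fixed collection of choice sets, and under a nondegeneracy condition, they derive asymptotically normal estimators of the endpoints. They conclude by proposing a design problem: choose the choice sets and their frequencies so that the identified set is narrow and precisely estimated.

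It is not clear that any design can do this for a new product. The classical point-identification theorem requires characteristics that vary over an open set (Fox, Kim, Ryan and Bajari, 2012). A platform cannot perturb the characteristics of its titles. It owns $J$ points of $\mathbb R^d$, and all it can do is hide some of them. When $d$ is large, these points are far too few to interpolate a demand function of $d$ variables.

We show that hiding products is enough. Let $\kappa$ be the radius of the product space in the Mahalanobis distance of the catalog, so that $\kappa^2$ is of order $d$ for a catalog without outliers. For preferences of bounded norm, the identified set of every counterfactual has width at most $C\exp(-cJ/\kappa^2)$. A catalog of order $d\log(1/\varepsilon)$ products therefore determines the demand for all new products to within $\varepsilon$. If only the utilities are bounded, the same bound holds once $J\ge Cd\kappa^2$.

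For preferences of bounded norm, the proof also gives a design and an estimator. Each user sees a small random choice set, and the analyst records whether one fixed reference product is chosen. A weighted average of these indicators estimates any counterfactual. When the catalog is large enough for sampling error to dominate, the rate is $N^{-c/\log d}$, and no adaptive design improves on this exponent by more than a constant factor.

The argument has two main ideas. First, although each user makes one choice, variation in choice sets reveals the distribution of the set of products that a user prefers to the reference product. This set behaves like a binary panel of length $J-1$. Second, any well-spread block of $O(\kappa^2)$ products lets us evaluate analytic functions of the preference vector with a small constant bias. We show that $m$ disjoint blocks reduce the bias to $O(2^{-m})$, although no two blocks need be alike. The reduction takes the form of a subcritical branching process whose parameters are free of the dimension.

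### Related literature

**Identification in multinomial choice models.** Fox et al. (2012) and Allen and Rehbeck (2020) identify distributions of random coefficients from continuous variation in characteristics. Lu, Shi and Tao (2023) obtain identification in a market whose number of products tends to infinity. We keep the catalog finite and let the dimension be proportional to its size. Chang, Narita and Saito (2022) show that mixed logit approximates every random utility model on a catalog exactly when the characteristics are affinely independent, which requires $J\le d+1$. Our results describe the opposite regime. Manski (2007) and Scheid et al. (2026) characterize bounds on counterfactual choice probabilities. We are not aware of an earlier bound on their width for new products in terms of catalog size.

**Design of choice experiments.** Lee and Oh (2026) study optimal designs for a single MNL model, and Yu, Ma and Zhao (2026) design assortments that recover nested logit structure. Chierichetti, Giacchini, Kumar, Panconesi and Tomkins (2024) show that choice sets of size $\Theta(\sqrt J)$ are necessary and sufficient to predict a general random utility model to constant accuracy. That result concerns products already in the catalog.

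**Bias reduction and nonlinear panels.** Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtain identified sets that shrink exponentially with panel length. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias with heterogeneity of fixed dimension. Both use repeated observations of each individual. Our amplification lemma is related to Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) and to iterated bias correction (Koltchinskii and Zhilova, 2021). Here each Bernoulli variable has its own parameter and can be used only once. We form blocks with the theorem of Marcus, Spielman and Srivastava (2015), iterated as in Nitzan, Olevskii and Ulanovskii (2016). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

### Notation

We write $[J]=\{1,\dots,J\}$ and $\sigma(u)=1/(1+e^{-u})$. For complex vectors, $|u|$ is the Euclidean norm and $u\cdot v=\sum_i u_iv_i$. For $\Theta\subset\mathbb R^k$, let $\Theta_\rho=\{\theta\in\mathbb C^k:\operatorname{dist}(\theta,\Theta)<\rho\}$. The space of bounded holomorphic functions on $\Theta_\rho$, with the supremum norm, is $H^\infty(\Theta_\rho)$. The total variation norm of a signed measure is $\|\nu\|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the bound $R$ or $U$ introduced below.

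## 2 Setting

**Catalog and product space.** The catalog consists of vectors $z_1,\dots,z_J\in\mathbb R^d$, not necessarily distinct, with nonsingular empirical covariance. Let $\kappa$ bound the Mahalanobis distance from the catalog mean of every product considered, whether existing or new. An affine change of characteristics, with the dual change of preferences, leaves logit probabilities unchanged. We may therefore assume that

$$
\sum_{j}z_j=0,\qquad \frac1J\sum_j z_jz_j^\top=\kappa^{-2}\,\mathrm{Id},\qquad |z_j|\le1, \tag{1}
$$

and that new products lie in the unit ball. Taking traces gives $\kappa^2\ge d$, with equality when all $|z_j|=1$.

**Preferences and choice kernel.** A user with preference $\beta\in\mathcal B\subset\mathbb R^d$ who faces a nonempty set $a\subseteq[J]$ chooses $y\in a$ with probability

$$
s(\beta,a,y)=\frac{e^{z_y\cdot\beta}}{\sum_{j\in a}e^{z_j\cdot\beta}}.
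$$

Users draw $\beta$ independently from an unknown probability measure $Q$ on $\mathcal B$, and each makes one choice. We consider two preference sets.

**Assumption 1** (Bounded norm). $\mathcal B=\{\beta:|\beta|\le R\}$ for some $R>0$.

**Assumption 2** (Bounded utilities). $\mathcal B=\{\beta:\max_j|z_j\cdot\beta|\le U\}$ for some $U>0$.

Under Assumption 1, the standard deviation of a user's utilities across the catalog is at most $R/\kappa$. Assumption 2 allows it to be of constant order.

**Targets.** A target is a functional $\psi_g(Q)=\int g\,dQ$.

**Definition 1.** A function $g$ is *admissible* if it is holomorphic and bounded by $2$ on the complex neighborhood $\mathcal B_1$, and real on $\mathcal B$.

**Example 1** (New products). Let $v_1,\dots,v_k$ be any points of the unit ball, and let $g(\beta)=e^{v_1\cdot\beta}/\sum_i e^{v_i\cdot\beta}$. If $|\operatorname{Im}\beta|<1$, the real part of the denominator is at least $\cos(1)\sum_i|e^{v_i\cdot\beta}|$. Hence $g$ is admissible for every $k$. This covers adding any number of new products to the catalog, removing products, and changing characteristics.

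**Width of the identified set.** Let $\mathcal A$ be a collection of choice sets. Write $Q\sim_{\mathcal A}Q'$ if $Q$ and $Q'$ give the same choice probabilities on every $a\in\mathcal A$. The identified set at $Q$ is $\{\psi_g(Q'):Q'\sim_{\mathcal A}Q\}$. Its largest possible length is

$$
W(\mathcal A,g)=\sup_{Q\sim_{\mathcal A}Q'}|\psi_g(Q)-\psi_g(Q')|.
$$

We write $W(g)$ when $\mathcal A$ contains all nonempty subsets of the catalog.

## 3 Exponential shrinkage of the identified set

Our main result represents every target through the market shares of product 1.

**Theorem 1.** *Suppose that Assumption 1 holds. There are constants $c,C$, depending only on $R$, with the following property. For every integer $1\le m\le cJ/\kappa^2$, there is a probability distribution $\pi_m$ on choice sets that contain product 1 and have at most $Cm$ elements. For every admissible $g$, there are real weights $\lambda_g(a)$ such that*

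$$
\max_a|\lambda_g(a)|\le(2\kappa)^{Cm},\qquad
\sup_{\beta\in\mathcal B}\Big|g(\beta)-\sum_a\pi_m(a)\lambda_g(a)s(\beta,a,1)\Big|\le Ce^{-m/5}. \tag{2}
$$

**Corollary 1.** *Under Assumption 1, $W(g)\le C\exp(-cJ/\kappa^2)$ for every admissible $g$.*

**Remark 1.** The design $\pi_m$ does not depend on $g$, so the experiment can be run before the new products are known. Product 1 is arbitrary. If the catalog includes an outside option that must always be available, it can serve as product 1.

**Remark 2.** Adding or subtracting $Ce^{-m/5}$ in (2) gives feasible points of the dual programs of Scheid et al. (2026) for the two endpoints. Their values differ by $2Ce^{-m/5}$ whatever the data. This is why we need no uniqueness or nondegeneracy of the optimizers.

The rate persists on the larger preference set once the catalog passes a threshold, which is quadratic in $d$ when $\kappa^2$ is of order $d$.

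**Theorem 2.** *Suppose that Assumption 2 holds. There are constants $c,C$, depending only on $U$, such that $J\ge Cd\kappa^2$ implies*

$$
W(g)\le C\exp(-cJ/\kappa^2)\quad\text{for every admissible }g.
$$

## 4 Inference

Throughout this section and the next, Assumption 1 holds. With the constants of Theorem 1, set

$$
m=\Big\lfloor\min\Big\{\frac{cJ}{\kappa^2},\ \frac{\log N}{4C\log(2\kappa)}\Big\}\Big\rfloor .
$$

Draw choice sets $A_1,\dots,A_N$ independently from $\pi_m$, and let $Y_i$ be the choice of user $i$. For $\alpha\in(0,1)$, define

$$
\hat\psi_g=\frac1N\sum_{i=1}^N\lambda_g(A_i)\mathbf 1\{Y_i=1\},\qquad
\mathcal I_g=\hat\psi_g\pm\Big\{Ce^{-m/5}+(2\kappa)^{Cm}\sqrt{\frac{2\log(2/\alpha)}N}\Big\}.
$$

If $m=0$, use any design and take $\mathcal I_g=[-2,2]$.

**Theorem 3.** *For every $N$, every $Q$ and every admissible $g$, the interval $\mathcal I_g$ contains the entire identified set associated with the support of the design, with probability at least $1-\alpha$. For constants $c',C'$ depending only on $R$, its length is at most*

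$$
C'\sqrt{\log(2/\alpha)}\,\Big\{N^{-c'/\log(2\kappa)}+e^{-c'J/\kappa^2}\Big\}.
$$

For a unit vector $v$, let $g_v(\beta)=\sigma((v-z_1)\cdot\beta)$. This is the probability of choosing a new product $v$ over product 1. An *adaptive design* selects each choice set from the catalog as a possibly random function of the previous observations.

**Theorem 4.** *Let $d\ge256$ and $J\le e^{\sqrt d}$. For every catalog, the following holds for all unit vectors $v$ outside a set of uniform probability at most $2e^{-\sqrt d}$. Under any adaptive design, any interval $\mathcal I$ that covers $\psi_{g_v}(Q)$ with probability at least $3/4$ for all $Q$ satisfies*

$$
\sup_Q\mathbb E_Q[\operatorname{length}(\mathcal I)]\ge cN^{-C/\log d}.
$$

**Remark 3.** Suppose that $d\ge256$, $\kappa\le d$ and $\kappa^2\log N\le J\le e^{\sqrt d}$, and fix $\alpha\le1/4$. For most new products on the unit sphere, Theorems 3 and 4 place the minimax length between $cN^{-C/\log d}$ and $C_\alpha N^{-c/\log d}$. Adapting to the data or to the target can thus improve the exponent only by a constant factor.

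## 5 Necessary sizes of the catalog and of the design

If $J\le d$, some direction of $\beta$ affects no choice from the catalog. The next result shows that the logarithmic factor in $d\log(1/\varepsilon)$ is also needed, up to powers of $\log\log(1/\varepsilon)$.

**Proposition 1.** *Let $n\ge2$ and $d\ge1+\lceil\log_2(n+1)\rceil$. There is a catalog with $J=n(d+1)$ and $\kappa^2=d$, and a new product in its convex hull, such that the probability $g$ of choosing this product over product 1 satisfies*

$$
W(g)\ge\exp(-Cn\log^3n).
$$

Exponential shrinkage also requires many different choice sets.

**Proposition 2.** *There is $d_0$, depending only on $R$, such that the following holds for every catalog in dimension $d\ge d_0$. Let $\mathcal A$ have $L=\sum_{a\in\mathcal A}\operatorname{Card}(a)$ choice probabilities, where $1\le L<e^{\sqrt d}-2$. Then $W(\mathcal A,g_v)\ge cL^{-2}$ for some unit vector $v$.*

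**Remark 4.** Take $\kappa^2=d$, $J=d^2$, and $d$ large. Perfect knowledge of all pairwise comparisons leaves a width of at least $cd^{-8}$ for some new product. So does perfect knowledge of the effects of all single-product removals. Observing all choice sets reduces the width to $Ce^{-cd}$.

## 6 Conclusions

Assortment variation nearly identifies the demand for new products in the nonparametric mixed MNL model. For preferences of bounded norm, the number of products needed is linear in the number of characteristics, and one nonadaptive design attains the minimax exponent up to a constant factor.

The results have limits. The constants are not optimized and grow quickly with $R$ and $U$. We do not give an efficient algorithm for computing the design. We do not know whether the threshold $d\kappa^2$ in Theorem 2 is necessary. Finally, utilities are linear in observed characteristics, so unobserved product quality is not covered.

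## A Supporting Lemmas

### A.1 From choice probabilities to polynomials

For $\tau>0$ and $j\ne1$, define

$$
x_j(\tau,\beta)=1-\exp\big\{-\tau e^{(z_j-z_1)\cdot\beta}\big\}=h\big(\log\tau+(z_j-z_1)\cdot\beta\big),\qquad h(u)=1-e^{-e^u}.
$$

On the real line, $0\le h\le1$ and $0<h'\le1$. Here $x_j$ is the probability of preferring $j$ to product 1, given $\beta$ and given that the utility shock of product 1 equals $-\log\tau$.

A *multi-affine polynomial* is an expression $p(x)=\sum_Sp_S\prod_{j\in S}(1-x_j)$, with $S\subseteq[J]\setminus\{1\}$ and coefficients in a normed space. Its *weight* is $\operatorname{wt}(p)=\sum_S\|p_S\|$. A product of such polynomials in disjoint sets of variables is multi-affine. Its weight is at most the product of the weights, and its degree is at most the sum of the degrees. For scalar coefficients, direct integration gives

$$
\int_0^\infty e^{-\tau}p(x(\tau,\beta))\,d\tau=\sum_Sp_S\,s(\beta,S\cup\{1\},1). \tag{3}
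$$

This is the logit form of the inversion of Block and Marschak (1960) and Falmagne (1978).

The next lemma confines $\tau$ to a compact interval. Let $\Lambda=e^{2R}$ or $e^{2U}$, so that $e^{(z_j-z_1)\cdot\beta}\in[1/\Lambda,\Lambda]$ on $\mathcal B$. Put $t_-=1/(8\Lambda^2)$ and $t_+=10\Lambda^2$. For $0<\tau_0\le1/(10\Lambda)$, $m\ge1$ and admissible $g$, let

$$
f(\tau,\beta)=g(\beta)\exp\{-m(\tau/\tau_0-2)^2/4\}. \tag{4}
$$

Note that $|f|\le2e^{m/4}$ when $\beta\in\mathcal B_1$ and $|\operatorname{Im}(\tau/\tau_0)|\le1$.

**Lemma 1.** *Let $I_0\subseteq[J]\setminus\{1\}$ have $n_0\ge1$ elements. There is a real multi-affine polynomial $\chi$ in the variables of $I_0$, independent of $g$, with $\operatorname{wt}(\chi)\le C\sqrt m\,3^{n_0}$ and the following property. Let $p$ be a real multi-affine polynomial in the other variables. Suppose that, for $\beta\in\mathcal B$,*

$$
|p(x(\tau,\beta))-f(\tau,\beta)|\le\varepsilon\ \text{ if }\tau/\tau_0\in[t_-,t_+],\qquad |p(x(\tau,\beta))|\le H\ \text{ for all }\tau>0 .
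$$

*Then, for $\beta\in\mathcal B$,*

$$
\Big|\int_0^\infty e^{-\tau}(p\chi)(x(\tau,\beta))\,d\tau-g(\beta)\Big|\le C\sqrt m\,\big\{\varepsilon+e^{-m/4}+(H+1)e^{-cn_0}\big\}.
$$

*The constants depend only on $\Lambda$ and $\tau_0$.*

*Proof.* Let $\chi_0(x)$ be the probability that the average of independent Bernoulli$(x_j)$ variables, $j\in I_0$, lies in $[\tau_0/(4\Lambda),4\Lambda\tau_0]$. It is multi-affine. Since $x_j$ has weight 2 and $1-x_j$ has weight 1, we have $\operatorname{wt}(\chi_0)\le3^{n_0}$.

Write $t=\tau/\tau_0$, and recall that $u/2\le1-e^{-u}\le u$ on $[0,1]$. Then:

- if $t\in[1,3]$, all $x_j$ lie in $[\tau_0/(2\Lambda),3\Lambda\tau_0]$;
- if $t<t_-$, all $x_j$ are at most $\tau_0/(8\Lambda)$;
- if $t>t_+$, all $x_j$ are at least $5\Lambda\tau_0$.

Hoeffding's inequality gives $1-\chi_0\le2e^{-cn_0}$ in the first case, and $\chi_0\le2e^{-cn_0}$ in the other two. Moreover, $|f|\le2$ for all $t>0$, and $|f|\le2e^{-m/4}$ for $t\notin[1,3]$. Considering separately $[1,3]$, the rest of $[t_-,t_+]$, and its complement, we obtain

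$$
|p\chi_0-f|\le\varepsilon+2e^{-m/4}+2(H+2)e^{-cn_0}\quad\text{for all }\tau>0 .
$$

Finally, $\int e^{-\tau}f\,d\tau=\gamma_mg(\beta)$, where $\gamma_m\ge c/\sqrt m$ depends on neither $g$ nor $\beta$. Take $\chi=\chi_0/\gamma_m$. ∎

### A.2 Balanced blocks

Let $\tilde z_j=(1/\kappa,z_j)\in\mathbb R^{d+1}$. A set $I$ of $n$ products is *balanced* if

$$
\frac1{4\kappa^2}\,\mathrm{Id}\preceq\Sigma_I\preceq\frac4{\kappa^2}\,\mathrm{Id},\qquad \Sigma_I=\frac1n\sum_{j\in I}\tilde z_j\tilde z_j^\top .
$$

The covariance matrix of $(z_j)_{j\in I}$ is a Schur complement of $\Sigma_I$, so it obeys the same bounds. Disjoint unions of balanced sets are balanced.

**Lemma 2.** *Let $K\ge1200$ and $J\ge2K\kappa^2$. The catalog can be partitioned into $M$ balanced blocks, where $M\ge J/(4K\kappa^2)$ is a power of two. Each block has at least $J/(2M)\ge K\kappa^2$ products.*

*Proof.* We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). If $\sum_ju_ju_j^\top=\mathrm{Id}$ and all $|u_j|^2\le\delta$, the vectors can be split into two sets, each satisfying $\|\sum u_ju_j^\top\|\le(2^{-1/2}+\sqrt\delta)^2$. The two sums add to the identity. For $\delta\le1$, each therefore lies between $\frac12(1-5\sqrt\delta)\,\mathrm{Id}$ and $\frac12(1+5\sqrt\delta)\,\mathrm{Id}$.

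Take $u_j=\kappa\tilde z_j/\sqrt J$. By (1), $\sum_ju_ju_j^\top=\mathrm{Id}$ and $|u_j|^2\le\mu:=2\kappa^2/J$. Let $M$ be the largest power of two with $M\mu\le1/K$, and put $\varepsilon_i=5\sqrt{2^{i+1}\mu}$. Then

$$
\sum_{0\le i<\log_2M}\varepsilon_i\le\frac{5\sqrt{M\mu}}{1-2^{-1/2}}\le\frac12 .
$$

We claim that after $k\le\log_2M$ rounds of halving, the matrix $\sum u_ju_j^\top$ of each part has eigenvalues between $2^{-k}\prod_{i<k}(1-\varepsilon_i)$ and $2^{-k}\prod_{i<k}(1+\varepsilon_i)$. Indeed, the lower bound is at least $2^{-k-1}$. After a part is whitened, its vectors thus have squared norm at most $2^{k+1}\mu$, and the cited result gives the claim for $k+1$.

In the end, all eigenvalues lie in $[1/(2M),2/M]$. The first diagonal entry for a part of size $n$ is $n/J$, so $n/J$ lies in the same interval. Dividing gives balance. ∎

### A.3 Amplification

Fix a compact convex set $\Theta\subset\mathbb R^{d+1}$ contained in the ball of radius $\Delta\ge1$, and fix $\rho\in(0,1]$. Given $\ell>0$, let $\mathcal H_q$ be the Banach space of entire functions of $q$ vector arguments with finite norm

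$$
\|F\|=\sup\,|F(\theta_1,\dots,\theta_q)|\exp\Big\{-\ell\sum_{i=1}^q\operatorname{dist}(\theta_i,\Theta)\Big\},
$$

and let $\mathcal H_0=\mathbb C$. The next lemma writes an analytic function as a rapidly converging sum of functions whose growth in each argument is fixed.

**Lemma 3.** *There are $\ell>0$ and $C_0\ge1$, depending only on $(\Delta,\rho)$, and linear maps $S_q:H^\infty(\Theta_\rho)\to\mathcal H_q$, $q\ge1$, such that $\|S_q\|\le C_016^{-q}$ and*

$$
f(\theta)=\sum_{q\ge1}(S_qf)(\theta,\dots,\theta)\quad\text{for all }f\in H^\infty(\Theta_\rho),\ \theta\in\Theta .
$$

*Proof.* After a translation, $0\in\Theta$ and $|\theta|\le3\Delta$ on the convex set $\Theta_{\rho/2}$. Let $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho/(6\Delta)\}$. Then $\zeta\theta\in\Theta_\rho$ for $\zeta\in\Omega$ and $\theta\in\Theta_{\rho/2}$.

Let $\Phi$ map the unit disk conformally onto $\Omega$ with $\Phi(0)=0$, and let $w_0=\Phi^{-1}(1)$. Expand

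$$
f(\Phi(w)\theta)=\sum_{k\ge0}f_k(\theta)w^k .
$$

Since $\Phi(0)=0$, each $f_k$ is a polynomial of degree at most $k$, linear in $f$. By Cauchy's estimate, $|f_k|\le\|f\|$ on $\Theta_{\rho/2}$. For arbitrary $\theta\notin\Theta$, restrict $f_k$ to the complex line through $\theta$ and its nearest point in $\Theta$. The growth bound for a polynomial outside a disk gives

$$
|f_k(\theta)|\le\|f\|\max\{1,2\operatorname{dist}(\theta,\Theta)/\rho\}^k\le\|f\|\exp\{2k\operatorname{dist}(\theta,\Theta)/\rho\}.
$$

Choose an integer $k_0$ with $|w_0|^{k_0}\le1/16$, and define

$$
(S_qf)(\theta_1,\dots,\theta_q)=\sum_{(q-1)k_0\le k<qk_0}w_0^k\,f_k\Big(\frac{\theta_1+\dots+\theta_q}q\Big).
$$

The distance to $\Theta$ is convex, so the norm bound holds with $\ell=2k_0/\rho$ and $C_0=16k_0$. The identity is the expansion at $w=w_0$. ∎

Now let each $x_j(\theta)$ be a bounded holomorphic function on $\Theta_\rho$.

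**Definition 2.** A *decoder* for a block $I$ is a multi-affine polynomial $V$ in the variables of $I$, with coefficients in the dual space $\mathcal H_1^*$, such that

$$
|V(x(\theta))\varphi-\varphi(\theta)|\le\|\varphi\|/C_0\quad\text{for all }\varphi\in\mathcal H_1,\ \theta\in\Theta_\rho .
$$

**Lemma 4** (Amplification). *Let $V_1,\dots,V_m$ be decoders for disjoint blocks. There is a multi-affine polynomial $p$ in their variables, with coefficients in $H^\infty(\Theta_\rho)^*$ and degree at most $\sum_k\deg V_k$, such that:*

1. *$|p(x(\theta))f-f(\theta)|\le C_02^{-m}\|f\|$ for all $\theta\in\Theta$ and $f\in H^\infty(\Theta_\rho)$;*
2. *$\|p(x)\|\le C_0\prod_k(1+\|V_k(x)\|)$ for every $x$;*
3. *$\operatorname{wt}(p)\le C_0\prod_k(1+\operatorname{wt}(V_k))$.*

*Proof.* **Step 1: Splitting the error of a decoder.** Define $T_{k,q}\varphi=S_q\big(\varphi-V_k(x(\cdot))\varphi\big)$. Then $T_{k,q}:\mathcal H_1\to\mathcal H_q$ has norm at most $16^{-q}$, and

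$$
\varphi(\theta)=V_k(x(\theta))\varphi+\sum_{q\ge1}(T_{k,q}\varphi)(\theta,\dots,\theta),\qquad\theta\in\Theta. \tag{5}
$$

Any bounded linear map $T:\mathcal H_1\to\mathcal H_q$, $q\ge0$, can be applied to the first argument of $F\in\mathcal H_r$, $r\ge1$. By Cauchy's estimates, $(\theta_2,\dots,\theta_r)\mapsto F(\cdot,\theta_2,\dots,\theta_r)$ is holomorphic with values in $\mathcal H_1$. Hence the result, still written $TF$, is entire. It lies in $\mathcal H_{r-1+q}$ and has norm at most $\|T\|\|F\|$.

**Step 2: Branching.** Let $\mathcal F$ be the space of sequences $F=(F_r)_{r\ge0}$, $F_r\in\mathcal H_r$, with finite norm $\sum_r\|F_r\|$. Define an operator $D_k(x)$ on $\mathcal F$ as the identity on $\mathcal H_0$, and by

$$
D_k(x)F_r=V_k(x)F_r+\sum_{q\ge1}T_{k,q}F_r\qquad(r\ge1).
$$

Thus one argument is either evaluated by the decoder or replaced by $q$ new arguments. The operator $D_k$ is multi-affine in the variables of block $k$, with $\|D_k(x)\|\le1+\|V_k(x)\|$ and $\operatorname{wt}(D_k)\le1+\operatorname{wt}(V_k)$.

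Let $F^0=(0,S_1f,S_2f,\dots)$ and $F^m=D_m(x)\cdots D_1(x)F^0$. Define $p(x)f=F^m_0$. Since $\|F^0\|\le C_0\|f\|$ and the blocks are disjoint, the degree bound and claims 2 and 3 follow.

**Step 3: Extinction.** Let $x=x(\theta)$ with $\theta\in\Theta$. By (5), each $D_k(x)$ preserves the value $\sum_rF_r(\theta,\dots,\theta)$, which starts at $f(\theta)$. Hence

$$
|f(\theta)-p(x)f|\le\sum_{r\ge1}\|F^m_r\| .
$$

Consider the potential $\sum_{r\ge1}8^r\|F_r\|$. It is at most $C_0\|f\|$ at $F^0$. Evaluation at $\theta$ has norm at most one on $\mathcal H_1$, so $\|V_k(x)\|\le2$. Each step therefore multiplies the potential by at most

$$
\frac18\Big(2+\sum_{q\ge1}8^q16^{-q}\Big)=\frac38 .
$$

This proves claim 1. ∎

### A.4 Construction of decoders

Let $I$ be a block of $n\ge\kappa^2$ products. For an array $y=(y_{ij})_{i,j\in I}$ of vectors in $\mathbb C^{d+1}$, put $\bar y=n^{-2}\sum_{i,j}y_{ij}$ and

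$$
\operatorname{size}(y)=\max\Big\{|\bar y|,\ \frac{\max_{i,j}|y_{ij}|}{\kappa^2},\ \Big(\frac{\sum_{i,j}|y_{ij}|^2}{n^2\kappa^2}\Big)^{1/2},\ \Big(\frac{\sum_i|y_{ii}|^2}{n\kappa^2}\Big)^{1/2}\Big\}.
$$

For an $r$-linear form $P$, let $P^\sharp(y)=n^{-2r}\sum P(y_{i_1j_1},\dots,y_{i_rj_r})$, where the sum is over tuples of $2r$ distinct indices in $I$.

**Lemma 5.** *There is $C_r$, depending only on $r$, such that*

$$
|P^\sharp(y)-P(\bar y,\dots,\bar y)|\le C_r\|P\|\operatorname{size}(y)^r\,\kappa^2/n .
$$

*Proof.* By homogeneity, assume that $\|P\|=\operatorname{size}(y)=1$. Write the indicator of distinctness as a product, over pairs of positions, of factors $1-\mathbf 1\{\text{the two indices are equal}\}$, and expand. The term without equalities is $P(\bar y,\dots,\bar y)$.

Each other term merges the $2r$ positions into classes. Form the multigraph whose vertices are the classes and whose edges are the $r$ pairs. For a component that is a single edge with distinct endpoints, we sum inside $P$ and obtain the argument $\bar y$, of norm at most one. At least one component is of another kind, and we bound these by the triangle inequality.

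A single loop contributes at most $n^{-2}\sum_i|y_{ii}|\le\kappa^2/n$. A component with $k\ge2$ edges has at most $k+1$ vertices. We use the maximum bound on $k-2$ of its edges and Cauchy–Schwarz on the other two. Its contribution is at most

$$
n^{k+1-2k}\kappa^{2(k-2)}\kappa^2=(\kappa^2/n)^{k-1}\le\kappa^2/n .
$$

The contributions of different components multiply, and the number of terms depends only on $r$. ∎

**Lemma 6.** *There is $\eta>0$, depending only on $(\Delta,\rho)$, with the following property. Let $y_{ij}(x)$ be affine in $(x_i,x_j)$, let $\Xi:\mathbb C^{d+1}\to\mathbb C^{d+1}$ be entire, and let $A,A'\ge1$. Suppose that:*

- *$\operatorname{wt}(y_{ij})\le A\kappa^2$, and $\operatorname{size}(y(x(\theta)))\le A$ on $\Theta_\rho$;*
- *$|\Xi|\le A'$ on the ball of radius $2A$;*
- *$|\Xi(\bar y(x(\theta)))-\theta|\le\eta$ on $\Theta_\rho$.*

*Then there is $K\ge1200$, depending only on $(\Delta,\rho,A,A')$, such that if $n\ge K\kappa^2$, the block has a decoder $V$ with*

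$$
\deg V\le K,\qquad\operatorname{wt}(V)\le(2\kappa)^K,\qquad\|V(x)\|\le\{2+\operatorname{size}(y(x))\}^K\ \text{ for all }x .
$$

*Proof.* Let $\varphi\in\mathcal H_1$ have norm at most one. It is bounded by $e^{3\ell}$ on $\Theta_3$, hence $e^{3\ell}$-Lipschitz on $\Theta_2$. With $\eta=e^{-3\ell}/(3C_0)$, we get $|\varphi(\Xi(\bar y))-\varphi(\theta)|\le1/(3C_0)$ on $\Theta_\rho$.

The function $\varphi\circ\Xi$ is bounded by $B=e^{\ell(A'+\Delta)}$ on the ball of radius $2A$. Its homogeneous Taylor term of degree $r$ at zero is therefore bounded by $B2^{-r}$ on the ball of radius $A$. By polarization, the associated symmetric form $P_r$ has norm at most $B(e/2A)^r$. Choose $k$ with $B2^{-k}\le1/(3C_0)$, and define

$$
V(x)\varphi=\sum_{r=0}^kP_r^\sharp(y(x)).
$$

This is linear in $\varphi$. It is multi-affine of degree at most $2k$, because the indices in each term are distinct. Truncating the Taylor series costs at most $1/(3C_0)$. By Lemma 5, replacing $P_r(\bar y,\dots,\bar y)$ by $P_r^\sharp(y)$ costs at most $1/(3C_0)$ in total once $K$ is large. Hence $V$ is a decoder.

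The $r$-th term has weight at most $B(e/2A)^r(A\kappa^2)^r$. By Lemma 5, its norm at any $x$ is at most $(1+C_r)B(e/2A)^r\operatorname{size}(y(x))^r$. Enlarging $K$ gives the stated bounds. ∎

## B Proofs of the bounds on the identified set

### B.1 Proof of Theorem 1 and Corollary 1

Let $\theta=(t,\beta)$, $\Theta=[t_-,t_+]\times\mathcal B$ and $x(\theta)=x(\tau_0t,\beta)$. We choose $\rho$, $\eta$, $\Xi$, $\tau_0$ and $K$ in this order. All the bounds involved depend only on $R$.

Call an entire map *tame* if it is bounded on every ball by a constant depending only on $R$ and the radius. Sums, products and compositions of tame maps are tame. By Cauchy's estimates, so are their derivatives.

**Step 1: Moments of a block.** Fix a balanced block $I$ of size $n$ that excludes product 1. For $b\in\mathbb C^d$, balance gives

$$
n^{-2}\sum_{i,j\in I}|(z_i-z_j)\cdot b|^2\le8|b|^2/\kappa^2. \tag{6}
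$$

Pairing with a unit vector and applying Cauchy–Schwarz, we deduce that

$$
|e_{ij}|\le B\,|(z_i-z_j)\cdot b|\ \text{ for all }i,j\quad\Longrightarrow\quad\Big|\frac{\kappa^2}{2n^2}\sum_{i,j}(z_i-z_j)e_{ij}\Big|\le4B|b|. \tag{7}
$$

Define

$$
Z(b)=\frac1n\sum_{j\in I}e^{z_j\cdot b},\qquad G(b)=\frac{\kappa^2}{2n^2}\sum_{i,j\in I}(z_i-z_j)(e^{z_i\cdot b}-e^{z_j\cdot b}),
$$

and $y^0(\theta)=te^{-z_1\cdot\beta}(Z(\beta),G(\beta))$. These maps are tame by (7).

We have $G/Z=\kappa^2(\nabla\log Z-\bar z_I)$, where $\bar z_I$ is the block mean. For real $b$, the Jacobian of $G/Z$ is thus $\kappa^2$ times the covariance of $z_j$ under weights proportional to $e^{z_j\cdot b}$. These weights are within a factor $e^{2|b|}$ of uniform. The Jacobian is therefore symmetric, with eigenvalues in $[e^{-2|b|}/4,\,4e^{2|b|}]$.

**Step 2: Recovering $\beta$ from the moments.** For $y=(y_0,y_1)\in\mathbb C\times\mathbb C^d$, define

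$$
\Gamma_y(b)=b-\gamma\{y_0G(b)-y_1Z(b)\},\qquad b_0(y)=0,\qquad b_{k+1}(y)=\Gamma_y(b_k(y)).
$$

Each $b_k$ is tame for fixed $k$. For $y=y^0(\theta)$ with any complex $\theta$, the point $\beta$ is a fixed point of $\Gamma_y$. If $\theta\in\Theta$ and $b$ is real with $|b-\beta|\le R$, then

$$
\Gamma_y(b)-\beta=b-\beta-\gamma y_0Z(b)\{(G/Z)(b)-(G/Z)(\beta)\}=(\mathrm{Id}-\gamma E)(b-\beta),
$$

where $E$ is symmetric with eigenvalues in $[c,C]$, by Step 1. Take $\gamma=1/C$ and $\vartheta=1-c/C$. Then $|b_k(y^0(\theta))-\beta|\le R\vartheta^k$ on $\Theta$. Also, the Jacobian of $\Gamma_{y^0(\theta)}$ at $\beta$ has norm at most $\vartheta$.

We extend this convergence to a complex neighborhood. By tameness, there is $r_0\in(0,1]$ such that the Jacobian of $\Gamma_{y^0(\theta)}$ at $b$ has norm at most $(1+\vartheta)/2$ whenever $\theta\in\Theta_{r_0}$ and $|b-\beta|\le r_0$. Choose $k_*$ with $R\vartheta^{k_*}\le r_0/2$. By tameness again, there is $\rho\le r_0$ such that $|b_{k_*}(y^0(\theta))-\beta|\le r_0$ on $\Theta_\rho$. From then on the iteration contracts toward $\beta$, so

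$$
|b_k(y^0(\theta))-\beta|\le r_0\Big(\frac{1+\vartheta}2\Big)^{k-k_*},\qquad\theta\in\Theta_\rho,\ k\ge k_* .
$$

This fixes $\rho$, and hence the constant $\eta$ of Lemma 6.

**Step 3: Recovering $t$.** At $y=y^0(\theta)$ we have $t=y_0e^{z_1\cdot\beta}/Z(\beta)$. On $\Theta_\rho$, $\operatorname{Re}Z(\beta)\ge c$ and $|Z(\beta)|\le C$. For a small constant $\gamma'$, the series $\gamma'\sum_{i\ge0}(1-\gamma'Z(\beta))^i$ therefore converges to $1/Z(\beta)$ at a uniform geometric rate. Define

$$
\Xi(y)=\Big(y_0e^{z_1\cdot b_k(y)}\,\gamma'\sum_{i<i_0}\{1-\gamma'Z(b_k(y))\}^i,\ \ b_k(y)\Big).
$$

Choosing first $i_0$ and then $k$ large, we obtain a tame map with $|\Xi(y^0(\theta))-\theta|\le\eta/2$ on $\Theta_\rho$.

**Step 4: The decoder.** Let

$$
y_{ij}(x)=\frac1{\tau_0}\Big(x_i,\ \frac{\kappa^2}2(z_i-z_j)(x_i-x_j)\Big).
$$

For $\theta\in\Theta_\rho$, we have $x_j(\theta)/\tau_0=\phi(z_j\cdot\beta)$, where $\phi(u)=\tau_0^{-1}\{1-\exp(-\tau_0te^{u-z_1\cdot\beta})\}$. On the disk $|u|\le R+1$, the function $\phi(u)-te^{u-z_1\cdot\beta}$ and its derivative are bounded by $C\tau_0$. By (7),

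$$
|\bar y(x(\theta))-y^0(\theta)|\le C\tau_0 .
$$

Since $\Xi$ is tame, we can fix $\tau_0\le1/(10\Lambda)$ so that $|\Xi(\bar y(x(\theta)))-\theta|\le\eta$ on $\Theta_\rho$.

With $\tau_0$ fixed, $\operatorname{wt}(y_{ij})\le C\kappa^2$. On $\Theta_\rho$ we have $|x_i|\le C$ and $|x_i-x_j|\le C|(z_i-z_j)\cdot\beta|$, and therefore

$$
|y_{ij}|\le C\{1+\kappa^2|(z_i-z_j)\cdot\beta|\}.
$$

By (6) and (7), $\operatorname{size}(y)\le C$. The same bounds hold at $x(\tau,\beta)$ for every $\tau>0$ and $\beta\in\mathcal B$, because $h$ and $h'$ are bounded on $\mathbb R$.

Lemma 6 now gives $K$ such that every balanced block of at least $K\kappa^2$ products, excluding product 1, has a decoder. Its degree is at most $K$, its weight is at most $(2\kappa)^K$, and its norm at $x(\tau,\beta)$ is at most $C$ for all $\tau>0$ and $\beta\in\mathcal B$.

**Step 5: The design.** Let $n_0=C_1m$, with an integer constant $C_1$ chosen below. If $1\le m\le cJ/\kappa^2$ with $c$ small, Lemma 2 provides at least $1+m+n_0$ blocks. Discard the block containing product 1. Use $m$ blocks for decoders, and take $I_0$ to be $n_0$ products from the remaining blocks.

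Let $p$ be given by Lemma 4. View $f$ in (4) as a function of $\theta$, so that $\|f\|\le2e^{m/4}$. Let $p_g$ be the polynomial $p(x)f$ with its coefficients replaced by their real parts. Since $2^{-m}e^{m/4}\le e^{-m/4}$, it satisfies the hypotheses of Lemma 1 with $\varepsilon=Ce^{-m/4}$ and $H=C^m$. For $C_1$ large, that lemma and (3) give

$$
\sup_{\beta\in\mathcal B}\Big|g(\beta)-\sum_S(p_g\chi)_S\,s(\beta,S\cup\{1\},1)\Big|\le C\sqrt m\,e^{-m/4}\le Ce^{-m/5}.
$$

The coefficients satisfy $|(p_g\chi)_S|\le B_S:=2e^{m/4}\|(p\chi)_S\|$. The numbers $B_S$ do not depend on $g$, and they vanish when $\operatorname{Card}(S)>Km+n_0$. By the weight bounds in Lemmas 1 and 4, $\sum_SB_S\le(2\kappa)^{Cm}$. Set

$$
\pi_m(S\cup\{1\})=\frac{B_S}{\sum_{S'}B_{S'}},\qquad\lambda_g(S\cup\{1\})=\frac{(p_g\chi)_S}{\pi_m(S\cup\{1\})},
$$

with $\lambda_g=0$ off the support of $\pi_m$. This proves Theorem 1.

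Integrating (2) against two observationally equivalent distributions gives $W(g)\le2Ce^{-m/5}$. Take $m=\lfloor cJ/\kappa^2\rfloor$, and use $W(g)\le4$ if this is zero. This proves Corollary 1. ∎

### B.2 Proof of Theorem 2

The preference set may now have diameter of order $\kappa$. We use part of the catalog to locate $\beta$ in a small ball, and we amplify inside that ball.

Fix $\tau_0=1/(10\Lambda)$ and put $\xi=(\kappa(\log\tau-z_1\cdot\beta),\beta)$. Then $x_j=h(\tilde z_j\cdot\xi)$ and $\log\tau=\tilde z_1\cdot\xi$. The set $\mathcal K$ of $\xi$ with $\beta\in\mathcal B$ and $\tau/\tau_0\in[t_-,t_+]$ is compact and convex. On it, $|\tilde z_j\cdot\xi|\le C$ and $h'(\tilde z_j\cdot\xi)\ge c$.

**Step 1: Local decoders.** Fix $\hat\xi\in\mathcal K$ and write $\xi=\hat\xi+\delta\theta$, with $\delta\le1$. Take $\Theta$ to be the real unit ball and $\rho=1$. For a balanced block $I$ excluding product 1, define an array that does not depend on its second index:

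$$
y_{ij}(x)=\Sigma_I^{-1}\tilde z_i\,\frac{x_i-h(\tilde z_i\cdot\hat\xi)}{\delta\,h'(\tilde z_i\cdot\hat\xi)}.
$$

Balance and Cauchy–Schwarz give, for any scalars $e_i$,

$$
\Big|\frac1n\sum_{i\in I}\Sigma_I^{-1}\tilde z_ie_i\Big|\le8\kappa\Big(\frac1n\sum_{i\in I}|e_i|^2\Big)^{1/2},\qquad\frac1n\sum_{i\in I}|\tilde z_i\cdot\theta|^2\le\frac{4|\theta|^2}{\kappa^2}.
$$

On $\Theta_1$, the fraction in $y_{ij}$ equals $\tilde z_i\cdot\theta+O(\delta|\tilde z_i\cdot\theta|)$. Hence $|\bar y-\theta|\le C\delta$ and $\operatorname{size}(y)\le C$ there. For every real $\theta$, the fraction is at most $C|\tilde z_i\cdot\theta|$ in absolute value, so $\operatorname{size}(y)\le C|\theta|$.

Choose $\delta$, depending only on $U$, so small that on $\Theta_1$ we have $|\bar y-\theta|\le\eta$, $\beta\in\mathcal B_1$ and $|\operatorname{Im}(\tau/\tau_0)|\le1$. Then $\operatorname{wt}(y_{ij})\le C\kappa^2$, and so $\operatorname{size}(y(x))\le C\kappa^2$ whenever all $x_j\in[0,1]$. Lemma 6 applies with $\Xi$ equal to the identity. It gives a constant $K$ that does not depend on $\hat\xi$.

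Given $m$ disjoint such blocks of size at least $K\kappa^2$, apply Lemma 4 to $f$ in (4) and take real parts. We obtain a real multi-affine polynomial $p_{\hat\xi}$ such that, for $\xi\in\mathcal K$,

$$
|p_{\hat\xi}-f|\le
\begin{cases}
Ce^{-m/4}&\text{if }|\theta|\le1,\\
(C|\theta|)^{Cm}&\text{if }|\theta|>1.
\end{cases} \tag{8}
$$

Moreover, $|p_{\hat\xi}|\le(2\kappa)^{Cm}$ whenever all $x_j\in[0,1]$.

**Step 2: Locating $\xi$.** Partition the catalog by Lemma 2. When $J\ge Cd\kappa^2$ with $C$ large, there are $M\ge4$ blocks. Avoiding the block of product 1, let $I_0$ and $I_1$ be disjoint unions of $M/4$ blocks each. Each has at least $J/8$ products. Reserve $m=\lfloor c_1J/\kappa^2\rfloor\le M/4$ further blocks for Step 1. The constant $c_1$ is chosen below, and the constant in $J\ge Cd\kappa^2$ is then taken large enough that $m\ge1$.

Let $X_j$, $j\in I_1$, be independent Bernoulli$(x_j)$ variables, and let $\bar h$ be an antiderivative of $h$. Let $\hat\xi(X)$ minimize

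$$
\xi'\mapsto\sum_{j\in I_1}\{\bar h(\tilde z_j\cdot\xi')-X_j\,\tilde z_j\cdot\xi'\}
$$

over $\mathcal K$. The Hessian is at least $cJ\kappa^{-2}\,\mathrm{Id}$ on $\mathcal K$. For $\xi\in\mathcal K$, strong convexity gives

$$
|\hat\xi-\xi|\le\frac{C\kappa^2}J\Big|\sum_{j\in I_1}\tilde z_j(X_j-x_j)\Big|.
$$

For a unit vector $u$, $\sum_j(u\cdot\tilde z_j)^2\le J/\kappa^2$. We apply Hoeffding's inequality on a $1/2$-net of the unit sphere with at most $5^{d+1}$ points. With $\theta=(\xi-\hat\xi)/\delta$, this gives

$$
\mathbb P(|\theta|>k)\le5^{d+1}e^{-2c_2k^2J/\kappa^2}\le e^{-c_2k^2J/\kappa^2}\qquad(k\ge1), \tag{9}
$$

where $c_2$ depends only on $U$. The last inequality uses $J\ge Cd\kappa^2$.

**Step 3: Averaging.** Define $p(x)=\mathbb E[p_{\hat\xi(X)}(x)]$. It is multi-affine, because the law of $X$ is multi-affine in the variables of $I_1$ and no $p_{\hat\xi}$ involves these variables. By (8) and (9), for $\xi\in\mathcal K$ and $c_1$ small,

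$$
|p-f|\le Ce^{-m/4}+\sum_{k\ge1}\{C(k+1)\}^{Cm}e^{-c_2k^2J/\kappa^2}\le Ce^{-m/4}.
$$

Apply Lemma 1 with $n_0\ge J/8$ and $H=(2\kappa)^{Cm}$. Since $\log(2\kappa)\le\kappa^2$, we have $H\le e^{Cc_1J}$. For $c_1$ small, the resulting error is at most $Ce^{-m/5}$. By (3), $g$ is within this uniform distance of a linear combination of the functions $s(\cdot,a,1)$. Hence $W(g)\le2Ce^{-m/5}$. ∎

## C Proofs of the inference results

### C.1 Proof of Theorem 3

The case $m=0$ is immediate after enlarging $C'$. Otherwise, $\mathbb E_Q\hat\psi_g$ depends only on the choice probabilities on the support of $\pi_m$. By (2), every point of the identified set is within $Ce^{-m/5}$ of this mean. The summands of $\hat\psi_g$ are independent and bounded by $(2\kappa)^{Cm}$, so Hoeffding's inequality gives coverage. The choice of $m$ ensures that

$$
(2\kappa)^{Cm}\le N^{1/4},\qquad e^{-m/5}\le e^{1/5}\big\{e^{-cJ/(5\kappa^2)}+N^{-1/(20C\log(2\kappa))}\big\},
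$$

which gives the bound on the length. ∎

### C.2 Moment matching

We have $|\sigma(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$. Write $\sigma(u)=\sum_k\sigma_ku^k$ near zero. The expansion $\sigma(u)=\frac12+\sum_{j\ge1\text{ odd}}2u/(u^2+j^2\pi^2)$ shows that

$$
|\sigma_k|\ge\pi^{-k-1}\quad\text{for odd }k. \tag{10}
$$

**Lemma 7.** *Let $F$ be holomorphic near the closed unit disk. Suppose that $|F|\le B$ on the disk and $|F|\le\varepsilon\le B$ on $[-1,1]$. Then its $k$-th Taylor coefficient is at most $2^kB^{3/4}\varepsilon^{1/4}$ in modulus.*

*Proof.* In either half disk, the harmonic measure of the diameter at a point of modulus at most $1/2$ is at least $1-(4/\pi)\arctan(1/2)>1/4$. The two-constants theorem gives $|F|\le B^{3/4}\varepsilon^{1/4}$ on the disk of radius $1/2$. Now apply Cauchy's estimate. ∎

**Lemma 8.** *Let $a_*=\min(R,1)/2$. There is $c_0\in(0,1/2]$, depending only on $R$, with the following property. For every $k\ge1$ and $\lambda\in[1/2,3/2]$, there are probability measures $Q^\pm$ on $[-a_*,a_*]$ whose moments of order below $k$ agree, and such that*

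$$
\int\sigma(\lambda u)\,d(Q^+-Q^-)(u)\ge c_0^k .
$$

*Proof.* By the Hahn–Banach theorem, the largest attainable difference is $2E$, where $E\le1$ is the error of best uniform approximation of $\sigma(\lambda a_*t)$ on $[-1,1]$ by polynomials of degree below $k$. The best polynomial $P$ is bounded by $2$ on $[-1,1]$. By Bernstein's inequality on ellipses, it is bounded by $2\cdot3^k$ on the unit disk. Apply Lemma 7 to $\sigma(\lambda a_*t)-P(t)$ at the odd index $k'\in\{k,k+1\}$. With (10), this gives

$$
\pi^{-k'-1}(\lambda a_*)^{k'}\le2^{k'}\,3^{k+1}E^{1/4},
$$

and hence $E\ge c_0^k$. ∎

### C.3 Proof of Theorem 4

Let $\varrho=2d^{-1/4}\le1/2$. For $v$ uniform on the unit sphere and $|z|\le1$,

$$
\mathbb P(|z\cdot v|>\varrho)\le2e^{-d\varrho^2/2}=2e^{-2\sqrt d}. \tag{11}
$$

Outside a set of probability $2e^{-\sqrt d}$, we thus have $\max_j|z_j\cdot v|\le\varrho$. Fix such a $v$. Take $Q^\pm$ from Lemma 8 with $\lambda=1-z_1\cdot v$, and map them into $\mathcal B$ by $u\mapsto uv$. Their target values differ by at least $c_0^k$.

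Let $a$ be a choice set with $n$ elements, and let $y\in a$. The function $u\mapsto s(uv,a,y)$ is holomorphic and bounded by $e^2/(n\cos1)\le14/n$ on $|u|\le1/\varrho$. On $[-a_*,a_*]$, it is within $28\varrho^k/n$ of its Taylor polynomial of degree $k-1$, and it is at least $e^{-2}/n$. The probabilities of choosing $y$ under $Q^\pm$ therefore differ by at most $56\varrho^k/n$. The chi-squared divergence between the two choice distributions is at most $C\varrho^{2k}$, uniformly in $a$.

By the chain rule, the Kullback–Leibler divergence between the two laws of any adaptive experiment is at most $CN\varrho^{2k}$. Since $\log(1/\varrho)\ge(\log d)/8$, this is at most $1/8$ for some $k\le C(1+\log N/\log d)$. By Pinsker's inequality, the probabilities of any event under the two laws differ by at most $1/4$. Under $Q^+$, the interval then contains both target values with probability at least $1/4$. Its expected length is at least $c_0^k/4\ge cN^{-C/\log d}$. ∎

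## D Proofs of the necessary sizes

Both proofs use the following observation. Let $\nu\ne0$ be a signed measure on $\mathcal B$ with total mass zero that annihilates every $s(\cdot,a,y)$ with $a\in\mathcal A$. Its normalized positive and negative parts are observationally equivalent, so

$$
W(\mathcal A,g)\ge\frac2{\|\nu\|}\Big|\int g\,d\nu\Big| . \tag{12}
$$

### D.1 Proof of Proposition 1

**Step 1: The catalog.** Take $n$ copies of each vertex $v_0,\dots,v_d$ of a regular simplex inscribed in the unit sphere, with $z_1=v_0$. Then (1) holds with $\kappa^2=d$. The numbers $u_i=(v_i-v_0)\cdot\beta$, $i\in[d]$, are linear coordinates for $\beta$. Since $|\beta|^2$ is $d$ times the variance of the utilities, $|\beta|^2\le\sum_iu_i^2$.

Let $r=1+\lceil\log_2(n+1)\rceil$ and $\delta=\min(R,1)/(2\sqrt r)$. We use only preferences with $u_i\in[\delta,2\delta]$ for $i\le r$ and $u_i=0$ for $i>r$. These lie in $\mathcal B$. Put $w=(e^{u_1},\dots,e^{u_r})$, which ranges over a cube of side at least $\delta$. Every choice probability from the catalog has the form $F(k\cdot w)$ or $w_jF(k\cdot w)$. Here $k\in\{0,\dots,n\}^r$ counts the copies offered, and $F(x)=1/(k_0+x)$ for an integer $k_0\ge0$.

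**Step 2: An annihilating measure.** Let $D=16(n+1)(r-1)$. The space of real homogeneous polynomials of degree $D$ in $r$ variables has dimension at least

$$
\{16(n+1)\}^{r-1}\ge8^{r-1}(n+1)^r>(r+1)(n+1)^r .
$$

It therefore contains a nonzero $P$ that vanishes, together with its gradient, on $\{0,\dots,n\}^r$. Normalize its largest coefficient to have modulus one, and let $\gamma$ be the corresponding multi-index. The identities

$$
P(\partial)[F(k\cdot w)]=P(k)F^{(D)},\qquad P(\partial)[w_jF(k\cdot w)]=w_jP(k)F^{(D)}+\partial_jP(k)F^{(D-1)}
$$

show that $P(\partial)$ annihilates all choice probabilities.

Let $\phi$ be a product density supported in the cube, each factor being a convolution of $D+2$ uniform densities on intervals of length $\delta/(D+2)$. Its derivatives of order $D$ have $L^1$ norm at most $\{2(D+2)/\delta\}^D$. The measure $P(\partial)\phi\,dw$ thus has norm at most $e^{CD\log D}$. Integration by parts shows that it annihilates constants and all choice probabilities, and that its integral against $w^\gamma$ has modulus $\gamma!\ge1$.

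Let $\nu$ be this measure scaled to norm one, and let $\bar u=\sum_i\gamma_iu_i/D\in[\delta,2\delta]$. Then

$$
\Big|\int e^{D\bar u}\,d\nu\Big|\ge e^{-CD\log D}. \tag{13}
$$

**Step 3: Passing to a choice probability.** For $t\in[0,1]$, the new product $v_0+t\sum_i(\gamma_i/D)(v_i-v_0)$ lies in the convex hull of the catalog. It is chosen over $v_0$ with probability $\sigma(t\bar u)$. Let

$$
\varepsilon=\max_{t\in[0,1]}\Big|\int\sigma(t\bar u)\,d\nu\Big| .
$$

The function $t\mapsto\int\sigma(t\bar u)\,d\nu$ is odd, and it is bounded by one on the unit disk. Lemma 7 and (10) give $|\int\bar u^k\,d\nu|\le C^k\varepsilon^{1/4}$ for odd $k$.

Write $e^{D\bar u}=\bar u\,F_*(\bar u^2/\delta^2)$, where $F_*(x)=e^{D\delta\sqrt x}/(\delta\sqrt x)$. The function $F_*$ is holomorphic and bounded by $e^{CD}$ on $|x-3|\le5/2$, while $|\bar u^2/\delta^2-3|\le2$. Truncate its Taylor series at $3$ at degree $q$. This approximates $e^{D\bar u}$ to within $e^{CD}(4/5)^q$ by an odd polynomial in $\bar u$ of degree at most $2q+1$. The absolute values of its coefficients sum to at most $e^{CD}(Cr)^q$. By (13),

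$$
e^{-CD\log D}\le e^{CD}\big\{(4/5)^q+(Cr)^q\varepsilon^{1/4}\big\}.
$$

Taking $q$ to be a large multiple of $D\log D$ gives

$$
\varepsilon\ge\exp(-CD\log D\log r)\ge\exp(-Cn\log^3n).
$$

The result follows from (12). ∎

### D.2 Proof of Proposition 2

Choose $d_0$ so that $\varrho=2d^{-1/4}\le c_0^2$ for $d\ge d_0$. By (11) and a union bound, there are unit vectors $v_0,\dots,v_L$ with $|v_i\cdot z_1|\le\varrho$ for all $i$ and $|v_i\cdot v_j|\le\varrho$ for $i\ne j$. Let $k$ be the smallest integer with $c_0^k\le1/(8L)$.

Let $\nu_j$ be the image under $u\mapsto uv_j$ of the measure $Q^+-Q^-$ from Lemma 8, with $\lambda=1-z_1\cdot v_j$. Then $\int g_{v_j}\,d\nu_j\ge c_0^k$. For $i\ne j$, we have $g_{v_i}(uv_j)=\sigma(\lambda'u)$ with $|\lambda'u|\le\varrho$ on the support. Moment matching and $|\sigma_q|\le1$ give $|\int g_{v_i}\,d\nu_j|\le4\varrho^k$.

The collection $\mathcal A$ imposes $L$ linear conditions. Some combination $\nu=\sum_{j=0}^Le_j\nu_j$ with $(e_j)\ne0$ therefore annihilates all of its choice probabilities. Normalize so that $\max_j|e_j|=|e_i|=1$. Then $\nu$ has mass zero, $\|\nu\|\le2(L+1)$, and

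$$
\Big|\int g_{v_i}\,d\nu\Big|\ge c_0^k-4Lc_0^{2k}\ge\frac{c_0^k}2\ge\frac{c_0}{16L}.
$$

By (12), $W(\mathcal A,g_{v_i})\ge c_0/\{16L(L+1)\}$. ∎
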